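\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Minimax Rates of Sequential and Parallel First-Order Methods for Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact lower bounds known for high-dimensional smooth convex minimization come from zero-chain functions, so they hold no matter how many gradients a method evaluates per round. We show that the true complexity does depend on this number. For $L$-smooth convex functions with $\mu$-quadratic growth around a minimizer, the minimax error after $N$ rounds of $k$ queries decays like $\exp(-c_kN\sqrt{\mu/L})$ when $L/\mu$ is large. We determine $\lim_k c_k\approx0.854$ exactly and prove that $0.828<c_1<0.845$ while $c_2>0.847$. Hence a fixed-step method with two queries per round has a strictly better linear rate than every deterministic sequential method, and no zero-chain argument can establish the sequential rate. The same lower bound technique applies to making the gradient small without any growth condition: every deterministic sequential method asymptotically needs more than $89\%$ of the oracle calls used by OGM-G.
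\end{abstract}

\section{Introduction}
Let $f\colon\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x_\star$ and minimum value $f_\star$. We normalize $L=1$ and start from a given point $x_0$. A deterministic \emph{$k$-query method} works in rounds. In each round it selects $k$ points, as an arbitrary function of the earlier answers, and receives $f$ and $\nabla f$ at all of them. After $N$ rounds it outputs a point $x_N$. The method is \emph{sequential} if $k=1$. It is \emph{fixed-step} if each query and the output equal $x_0$ plus a prescribed linear combination of gradients from earlier rounds.

Grimmer, Jo, and Park~\cite{GJP26} solved three design problems over sequential fixed-step methods by algebraic means. Their unique solutions are OGM~\cite{KF16}, OGM-G~\cite{KF21}, and the Lemniscate method~\cite{KRD26}. They leave open what happens for the last two in the larger classes of methods reached by zero-chain and resisting oracle arguments. A zero-chain function reveals one new direction per round, however many points are queried, so it proves the same bound for every $k$. It can therefore give the exact sequential complexity only if extra queries are worthless. This is so in the settings solved in~\cite{Dro17,DT22,Dro26}. Here we ask whether it is so in general.

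The answer is negative, already under the quadratic growth condition
\begin{equation}\label{eq:qg}
 f(x)-f_\star\geq\frac1{2\kappa}\|x-x_\star\|^2\qquad\forall x\in\mathbb R^d .
\end{equation}
Under~\eqref{eq:qg}, the three measures used in~\cite{GJP26} (squared distance, suboptimality, and squared gradient norm) agree up to factors depending only on $\kappa$, so they share one optimal linear rate. Let $\mathtt P_\kappa(d)$ be the family of instances $(f,x_0)$ satisfying~\eqref{eq:qg} and $\|x_0-x_\star\|\leq1$, and let $\mathtt A_k(N)$ be the family of $k$-query methods with $N$ rounds. The design problem is
\begin{equation}\label{eq:design}
 r_N(k,\kappa)=\sup_{d\geq 1}\ \inf_{\mathtt A_k(N)}\ \sup_{\mathtt P_\kappa(d)}\|x_N-x_\star\|^2 .
\end{equation}
Let $c_k$ be the supremum of all $c$ such that, for every sufficiently large $\kappa$, one has $r_N(k,\kappa)=O(e^{-cN/\sqrt\kappa})$ as $N\to\infty$. Clearly $c_1\leq c_2\leq\cdots$.

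Our main results are the following.
\begin{theorem}\label{thm:parallel}
Let $v_\infty$ be the supremum of all $\bar v$ for which
\begin{equation}\label{eq:ode}
 D'(v)=2\sqrt{D(v)-v^4/2},\qquad D(0)=0,
\end{equation}
has a real solution on $[0,\bar v]$. Then $\lim_{k\to\infty}c_k=1/v_\infty$, and fixed-step methods approach this limit.
\end{theorem}
\begin{theorem}\label{thm:separation}
One has
\[
 2(\sqrt2-1)\leq c_1<0.845<0.847<c_2,
\]
and both lower estimates hold already for fixed-step methods. In particular, for all large $\kappa$, the ratio $r_N(1,\kappa)/r_N(2,\kappa)$ grows exponentially in $N$.
\end{theorem}
\begin{theorem}\label{thm:gradient}
Let $\Delta>0$ and $d\geq2N+2$. For every sequential method making $N$ queries, the first at $x_0$, there is a $1$-smooth convex $f$ with $f(x_0)-f_\star\leq\Delta$ and
\[
 \|\nabla f(x_N)\|^2\geq\Bigl(\frac{29}9-o(1)\Bigr)\frac{\Delta}{N^2},
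\]
where the term $o(1)$ depends only on $N$.
\end{theorem}
\noindent Numerical integration gives $1/v_\infty\approx0.854$; no proof uses this value. OGM-G guarantees $\|\nabla f(x_N)\|^2\leq(4+o(1))\Delta/N^2$. So by Theorem~\ref{thm:gradient}, matching its accuracy asymptotically takes at least a fraction $\sqrt{29/36}>0.897$ of its oracle calls.

Two tools give all three theorems. For upper bounds, Lemma~\ref{lem:potential} couples $k$ Lemniscate-type trajectories through one auxiliary point. Their speeds are limited only in Euclidean norm, so running them together is cheaper than running them in turn. For lower bounds, Lemma~\ref{lem:resist} gives a resisting oracle that keeps every reported value above a radial function and moves the center of this function once per round. Against a single query, the length of this move can be fitted to the query. Against several, one length must serve them all.

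These results leave two constants undetermined. We locate $c_1$ only to within about $2\%$, and Theorem~\ref{thm:gradient} narrows the question of~\cite{GJP26} about OGM-G without deciding it. Our lower bounds concern deterministic methods. They extend at once to quadratic growth around a set of minimizers, whereas our upper bounds use the uniqueness implied by~\eqref{eq:qg}.

\paragraph{Outline.} Section~\ref{sec:prelim} rewrites oracle answers in proximal form and reviews earlier work. Sections~\ref{sec:parallel}--\ref{sec:gradient} prove Theorems~\ref{thm:parallel}--\ref{thm:gradient} in order, with both tools developed in Section~\ref{sec:parallel}. A smoothing argument and one short computation are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Proximal Form of the Oracle.}
We record the answer at a query $x_j$ as the triple
\[
 g_j=\nabla f(x_j),\qquad y_j=x_j-g_j,\qquad h_j=f(x_j)-\tfrac12\|g_j\|^2,
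\]
and call $\ell_j(y)=h_j+\ip{g_j}{y-y_j}$ its \emph{cut}. In these variables, the interpolation inequalities for $1$-smooth convex functions~\cite{THG17} read
\begin{equation}\label{eq:interp}
 \ell_j(y_i)\leq h_i\qquad\forall i,j .
\end{equation}
The minimizer contributes the triple $g=0$, $y=x_\star$, $h=f_\star$. A \emph{history} is any finite set of triples satisfying~\eqref{eq:interp}.

Conversely, let $h$ be a finite convex function with $h(y_j)=h_j$ and $g_j\in\partial h(y_j)$. Its Moreau envelope $f(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ is $1$-smooth and convex, has the same minimizers and minimum value as $h$, and produces the given triples at the queries $x_j=y_j+g_j$.

\paragraph{Growth in Proximal Form.}
Take $f_\star=0$ and put $m=1/(\kappa-1)$. Smoothness gives $f(x)\leq h_j+\frac12\|x-y_j\|^2$ for all $x$. Combining this with~\eqref{eq:qg} at $x=x_\star+(1+m)(y_j-x_\star)$ yields
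\begin{equation}\label{eq:qg-prox}
 h_j\geq\frac m2\|y_j-x_\star\|^2 .
\end{equation}
Conversely, if $h\geq\frac m2\|\cdot-x_\star\|^2$ and $h(x_\star)=0$, then the envelope of $h$ satisfies~\eqref{eq:qg}, because $m/(1+m)=1/\kappa$. The rescaling $f\mapsto t^2f(\cdot/t)$ preserves smoothness and growth, so we may normalize the initial condition as convenient. We write $a_+=\max\{a,0\}$.

\subsection{Related Work}

\paragraph{Exact lower bounds.}
Drori~\cite{Dro17} proved that OGM is optimal among deterministic methods. Drori and Taylor~\cite{DT22} and Drori~\cite{Dro26} obtained exact bounds under strong convexity. These works fix one hard function and rotate it against the method. Algebraic arguments~\cite{GJP26,VGGT26} reach further criteria but cover only fixed-step methods. For the criterion of Theorem~\ref{thm:gradient}, the order $\Delta/N^2$ follows from quadratic instances~\cite{Nem92,CDHS21}, which cannot give a constant above $1/2$.

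\paragraph{Quadratic growth.}
Restarted acceleration~\cite{NNG19} shows $c_1>0$. The best published estimates we know of are $c_1\geq2-\sqrt2\approx0.586$, from the heavy-ball analysis of Aujol, Dossal, and Rondepierre~\cite{ADR23}, and $c_1\leq2$, from the strongly convex case~\cite{DT22}. The idea of absorbing a negative squared distance in a Lyapunov function by quadratic growth appears in~\cite{ADR23}. With one trajectory, our potential is of the type used for OGM-G in~\cite{LPR21,SRR22} and for the Lemniscate method in~\cite{KRD26}. For Lipschitz convex functions with error bounds, Wang~\cite{Wan25} builds an exact resisting oracle from a radial function, which is the closest precursor of Lemma~\ref{lem:resist}.

\paragraph{Parallel queries.}
Nemirovski~\cite{Nem94} and Diakonikolas and Guzm\'an~\cite{DG20} showed that parallel queries essentially do not improve the order of complexity in high dimension. They do help when the dimension is moderate~\cite{BJLLS19}, and they have been used to adapt to unknown growth parameters~\cite{RG22}. In Theorem~\ref{thm:separation} the dimension is unrestricted and all parameters are known.

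\section{The Optimal Rate with Parallel Queries}\label{sec:parallel}

\subsection{A Potential with Several Branches}

A \emph{branch} consists of an observed pair $(y_j,h_j)$ and weights $A_j,K_j\geq0$. Our methods maintain $k$ branches, a point $z$, and a \emph{reserve} $\bar b>0$. With $f_\star=0$ and $B=\bar b+\sum_jK_j$, define
\begin{equation}\label{eq:potential}
 \mathcal V=\sum_{j=1}^k\Bigl(A_jh_j-\frac{K_j}2\|y_j-x_\star\|^2\Bigr)+\frac B2\|z-x_\star\|^2 .
\end{equation}

\begin{lemma}[One Parallel Round]\label{lem:potential}
Suppose $K_j=q_jA_j^2$ with $q_j\geq0$. Choose $\alpha_j\geq0$ with $A_j^+=A_j+\alpha_j>0$, and set $K_j^+=q_j(A_j^+)^2$ and $B^+=\bar b+\sum_jK_j^+$. Query the points
\[
 x_j^+=z+\bigl(A_j/A_j^++q_jA_j\bigr)(y_j-z),
\]
obtaining $(y_j^+,h_j^+,g_j^+)$, and set
\[
 \xi_j=g_j^+-q_jA_j(y_j-z),\qquad z^+=z-\frac1{B^+}\sum_j(\alpha_j+K_j^+)\xi_j .
\]
Then $\mathcal V^+\leq\mathcal V$, provided that
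\begin{equation}\label{eq:speed-discrete}
 \sum_{j=1}^k\frac{\alpha_j^2-2A_jK_j^+}{2A_j^++K_j^+}\leq\bar b .
\end{equation}
\end{lemma}
\begin{proof}
Fix a branch and drop its index. Put $p=y-z$ and $r=z-x_\star$, so that $g^+=\xi+qAp$ and $A^+(y^+-z)=Ap-A^+\xi$. Apply~\eqref{eq:interp} to the new cut at $y$ and at $x_\star$, with weights $A$ and $\alpha$:
\[
 A^+h^+-Ah\leq\ip{g^+}{A^+(y^+-x_\star)-A(y-x_\star)}=\ip{\xi+qAp}{\alpha r-A^+\xi}.
\]
Expanding around $z$ gives
\[
 \frac K2\|y-x_\star\|^2-\frac{K^+}2\|y^+-x_\star\|^2
 =qAA^+\ip p\xi-\frac{K^+}2\|\xi\|^2-\ip r{\alpha qAp-K^+\xi}-\frac{K^+-K}2\|r\|^2 .
\]
In the sum of these two displays, all terms containing $p$ cancel. The contribution of the branch therefore increases by at most
\[
 -\frac{2A^++K^+}2\|\xi\|^2+(\alpha+K^+)\ip r\xi-\frac{K^+-K}2\|r\|^2 .
\]
Summing over branches and adding $\frac{B^+}2\|z^+-x_\star\|^2-\frac B2\|r\|^2$ cancels all terms containing $r$:
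\[
 2(\mathcal V^+-\mathcal V)\leq\frac1{B^+}\Bigl\|\sum_j(\alpha_j+K_j^+)\xi_j\Bigr\|^2-\sum_j(2A_j^++K_j^+)\|\xi_j\|^2 .
\]
By Cauchy--Schwarz this is nonpositive if $\sum_j(\alpha_j+K_j^+)^2/(2A_j^++K_j^+)\leq B^+$. Subtracting $\sum_jK_j^+$ from both sides turns this condition into~\eqref{eq:speed-discrete}.
\end{proof}

Three further operations use no queries and do not increase $\mathcal V$. A branch can be \emph{split} by writing $(A_j,K_j)$ as a sum of nonnegative pairs attached to the same point. A branch with $K_j\leq mA_j$ can be \emph{retired}: its term in~\eqref{eq:potential} is nonnegative by~\eqref{eq:qg-prox}, so we delete it and add $K_j$ to the reserve. Finally, the reserve can be decreased.

We apply these operations periodically. A \emph{$k$-cycle} of length $T$ and gain $\Gamma>1$ consists of constants $b>0$ and $q_j\geq0$ and of continuous, piecewise $C^1$, nondecreasing functions $u_1,\dots,u_k$ on $[0,T]$, positive on $(0,T]$. Writing $S_j=(u_j^2,q_ju_j^4)$, we require:
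\begin{enumerate}
\item[(C1)] $2\sum_j\dot u_j^2\leq b+\sum_jq_ju_j^4$, and $q_ju_j^2\leq1$ for each $j$.
\item[(C2)] The pairs $S_1(T),\dots,S_k(T)$ can be split into nonnegative pairs, $k$ of which are $\Gamma S_1(0),\dots,\Gamma S_k(0)$. Each remaining pair $(A,K)$ has $K\leq A$, and their second coordinates sum to at least $(\Gamma-1)b$.
\end{enumerate}
For $k=1$, the equation $2\dot u^2=b+qu^4$ leads to the lemniscate integral. Its degenerate cases $q=0$ and $b=0$ give the continuous-time weights of OGM and OGM-G.

\begin{lemma}[From Cycles to Methods]\label{lem:cycle}
A $k$-cycle yields fixed-step methods showing $c_k\geq(\log\Gamma)/T$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and divide $[0,T]$ into $n=\lceil(1+\eta)T/\sqrt m\rceil$ equal steps. At the grid points use
\[
 A_j=mu_j^2,\qquad K_j=m^2q_ju_j^4,\qquad\bar b=m^2b .
\]
Since $\alpha_j\leq2mu_j^+(u_j^+-u_j)$, Cauchy--Schwarz and (C1) give
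\[
 \sum_j\frac{\alpha_j^2}{2A_j^++K_j^+}\leq2m\sum_j(u_j^+-u_j)^2\leq\frac{m^2}{(1+\eta)^2}\Bigl(b+\sum_jq_j(u_j^+)^4\Bigr).
\]
Also $2A_jK_j^+/(2A_j^++K_j^+)=m^2(q_j(u_j^+)^4+o(1))$ as $m\to0$, uniformly over the steps. As $b>0$, condition~\eqref{eq:speed-discrete} holds at every step once $\kappa$ is large.

After $n$ rounds, (C2) lets us split, retire, and decrease the reserve so that all weights equal $\Gamma$ times their initial values. We divide them by $\Gamma$ and repeat. Thus each cycle divides $\mathcal V$ by at least $\Gamma$.

Start with one query at $x_0$, attach every branch to its answer, and set $z=x_0$. Initially $\mathcal V\leq C\|x_0-x_\star\|^2$, with $C$ depending only on the weights. At all times $K_j\leq mA_j$, so~\eqref{eq:qg-prox} gives $\mathcal V\geq\frac{\bar b}2\|z-x_\star\|^2$. Outputting $z$ from the last completed cycle shows $r_N=O(\Gamma^{-N/n})$. All coefficients are prescribed, and $n/\sqrt\kappa\to(1+\eta)T$. Letting $\eta\to0$ finishes the proof.
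\end{proof}

\subsection{A Radial Resisting Oracle}

Let $\Phi\colon[0,\infty)\to(0,\infty)$ be $C^1$, with $\Phi'>0$ and with $\varphi(\rho)=\Phi(\rho^2)$ strictly convex. For $\beta,\gamma>0$, put
\[
 G(w)=\Phi(w)-2w\Phi'(w),\qquad\Lambda(w)=\beta\Phi(w)-\gamma w\Phi'(w).
\]
Thus $G(\rho^2)$ is the value at the origin of the tangent to $\varphi$ at $\rho$. Assume that $\Phi'$, $G_+$, and $\Lambda$ have finite limits at infinity, so that they are continuous on the compact interval $[0,\infty]$. Let $\zeta\colon[0,\infty]\to(0,\infty)$ be continuous, with maximum $\bar\zeta$. We call $(\Phi,\zeta)$ a \emph{$(\beta,\gamma)$-barrier} if
\begin{equation}\label{eq:barrier}
 \Lambda>\max\Bigl\{\bar\zeta\,\Phi',\ \ \zeta\Phi'+\frac{G_+^2}\zeta\Bigr\}\qquad\text{on }[0,\infty].
\end{equation}
A history is \emph{$(z,H,R)$-guarded} if
\begin{equation}\label{eq:guarded}
 \ell_j(z)\leq0\quad\text{and}\quad h_j\geq H\,\Phi\bigl(\|y_j-z\|^2/R\bigr)\qquad\forall j .
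\end{equation}
The first term of the maximum in~\eqref{eq:barrier} will protect the old points when $z$ moves. The second will protect a newly queried point.

\begin{lemma}[One Resisting Round]\label{lem:resist}
For every barrier there is $\delta_0>0$ with the following property. Consider a $(z,H,R)$-guarded history with $\delta:=\sqrt{H/R}\leq\delta_0$, together with one new query. If $\zeta$ is constant, any finite number of new queries is allowed. Let $V$ be a subspace containing $z$, the new queries, and all $y_j$ and $g_j$, and let $e\perp V$ be a unit vector.

Then the queries can be answered with gradients in $V+\mathbb Re$ so that the extended history is
\[
 \bigl(z-se,\ H\exp(-\beta\delta),\ R\exp(-\gamma\delta)\bigr)\text{-guarded}
\]
for some $s$ with $s^2\leq\bar\zeta\delta R$. If the given history is empty, the function value reported for a query at $z$ is at most $H\Phi(0)$.
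\end{lemma}
\begin{proof}
All asymptotic notation refers to $\delta\to0$ and is uniform in everything but the barrier.

\emph{The answers.} Let $P$ be the orthogonal projection onto $V$. For $u\in V$, put $w(u)=\|u-z\|^2/R$ and $U(u)=H\Phi(w(u))$, and define
\[
 \lambda_u(y)=U(u)+\ip{\nabla U(u)}{y-u}+a(w(u))\ip ey,
 \qquad a(w)=\frac{HG_+(w)}{\sqrt{\zeta(w)\delta R}} .
\]
Then $\lambda_u(z)=HG(w(u))$ and $a^2=\delta HG_+^2/\zeta$. In particular, $a_{\max}:=\max a$ satisfies $a_{\max}^2=O(\delta H)$. Let $M$ be the supremum of all the $\lambda_u$ and all the old cuts. It is finite because $\lambda_u(y)\leq U(Py)+a_{\max}|\ip ey|$.

Answer each query $x$ by $y=\operatorname{prox}_M(x)$, $g=x-y$, and $h=M(y)$. The new cut $\ell$ is a tangent of $M$ at $y$, and $g\in V+\mathbb Re$. At an old point, $\lambda_u(y_j)\leq U(y_j)\leq h_j$, so $M(y_j)=h_j$. All cuts lie below $M$, and hence~\eqref{eq:interp} continues to hold. The reported function value is at most $M(x)$, which proves the last assertion of the lemma.

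Put $\bar a=\ip ge\in[0,a_{\max}]$ and $\hat w=w(Py)$. Since $\ip ey=-\bar a$,
\begin{equation}\label{eq:new-value}
 h\geq\lambda_{Py}(y)=H\Phi(\hat w)-a(\hat w)\bar a .
\end{equation}

\emph{Localization.} Call an affine function in the family defining $M$ \emph{active} if its value at $y$ exceeds $M(y)-\delta H$. If $\lambda_u$ is active, then~\eqref{eq:new-value} gives
\[
 U(Py)-U(u)-\ip{\nabla U(u)}{Py-u}\leq\delta H+a_{\max}^2=O(\delta H).
\]
By Cauchy--Schwarz, the left side is at least $H[\varphi(\rho)-\varphi(\rho')-\varphi'(\rho')(\rho-\rho')]$, where $\rho^2=\hat w$ and $\rho'^2=w(u)$. The bracket is continuous, is positive for $\rho\neq\rho'$, and increases when either argument moves away from the other. So it is bounded below by a positive constant outside any neighborhood of the diagonal in $[0,\infty]^2$. By uniform continuity, every active $\lambda_u$ satisfies
\begin{equation}\label{eq:local}
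 \zeta(w(u))=\zeta(\hat w)+o(1),\qquad a(w(u))=a(\hat w)+o\bigl(\sqrt{\delta H}\bigr).
\end{equation}

Next, if all active functions are at most $\tau$ at some point $y'$, then $\ell(y')\leq\tau$. To see this, evaluate at $(1-t)y+ty'$. The active functions are at most $(1-t)M(y)+t\tau$ there. The others are at most $(1-t)(M(y)-\delta H)+tM(y')$, which is smaller for small $t>0$. Now use $\ell\leq M$ and $\ell(y)=M(y)$.

Taking $y'=y+e$ and using~\eqref{eq:local} gives $\bar a\leq a(\hat w)+o(\sqrt{\delta H})$. Therefore~\eqref{eq:new-value} becomes
\begin{equation}\label{eq:new-value2}
 h\geq H\Bigl[\Phi(\hat w)-\delta\frac{G_+(\hat w)^2}{\zeta(\hat w)}-o(\delta)\Bigr].
\end{equation}

\emph{Moving the center.} Let $s>0$ be such that $s^2/(\delta R)$ is the supremum of $\zeta(\hat w)$ and of $\zeta(w(u))$ over all active $\lambda_u$. Then $s^2\leq\bar\zeta\delta R$ and $s^2=(\zeta(\hat w)+o(1))\delta R$. If $\zeta$ is constant, all queries give the same $s$. This is the only step at which the number of queries matters.

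Put $z^+=z-se$. Each active $\lambda_u$ has $\lambda_u(z^+)=HG(w(u))-s\,a(w(u))\leq0$, and each old cut has $\ell_j(z^+)=\ell_j(z)\leq0$. Taking $y'=z^+$ above shows $\ell(z^+)\leq0$.

\emph{The radial bound.} Write $H^+=H\exp(-\beta\delta)$ and $R^+=R\exp(-\gamma\delta)$. By the mean value theorem and the uniform continuity of $\Lambda$ and $\Phi'$ on $[0,\infty]$, for all $w\geq0$ and $0\leq\sigma=O(\delta R)$,
\begin{equation}\label{eq:expansion}
 H^+\Phi\Bigl(\frac{wR+\sigma}{R^+}\Bigr)=H\Bigl[\Phi(w)-\delta\Lambda(w)+\frac\sigma R\Phi'(w)+o(\delta)\Bigr].
\end{equation}
An old point has $\|y_j-z^+\|^2=w(y_j)R+\sigma$ with $\sigma=s^2\leq\bar\zeta\delta R$. A new point has $\|y-z^+\|^2=\hat wR+\sigma$ with
\[
 \sigma=(s-\bar a)^2\leq s^2+a_{\max}^2=(\zeta(\hat w)+o(1))\delta R,
\]
because $\delta H=\delta^3R$. By compactness,~\eqref{eq:barrier} holds with a uniform margin. Comparing~\eqref{eq:expansion} with~\eqref{eq:guarded} for old points and with~\eqref{eq:new-value2} for new points gives the required bound once $\delta$ is small.
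\end{proof}

For quadratic growth, it suffices to verify a weak inequality for a possibly nonsmooth profile.

\begin{proposition}\label{prop:lower}
Let $c>0$. Let $\Phi$ be convex and nondecreasing on $[0,\infty)$, satisfy $\Phi(w)\geq(1+w)/2$, and be affine with slope $1/2$ for large $w$. Suppose that
\begin{equation}\label{eq:profile}
 c\bigl(\Phi(w)-wp\bigr)\geq\min_{\zeta\in Z}\Bigl\{\zeta p+\frac{(\Phi(w)-2wp)_+^2}\zeta\Bigr\}\qquad\forall w>0,\ p\in\partial\Phi(w).
\end{equation}
If this holds with $Z=\{c\}$, then $c_k\leq c$ for all $k$. If it holds with $Z=[c/3,c]$, then $c_1\leq c$.
\end{proposition}
\begin{proof}
Fix $c'>c$. Appendix~\ref{app:smoothing} turns $\Phi$ into a $(c',c')$-barrier $(\tilde\Phi,\zeta)$ with $\tilde\Phi(w)\geq(1+w)/2$ and with $\zeta$ taking values in $Z$.

Let $d\geq(k+1)N+2$ and $x_0=0$. Start from the empty history with $z=0$, $R=1$, and $H=m$, and answer every round by Lemma~\ref{lem:resist}, using increasing subspaces $V$. The parameter $\delta=\sqrt m$ never changes, and it is at most $\delta_0$ for large $\kappa$. After $N$ rounds the history is $(z,mR,R)$-guarded with $R=\exp(-c'\delta N)$.

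Choose a unit vector $e$ orthogonal to $z$, the output, and the whole history. Set
\[
 x_\star=z+\sqrt R\,e,\qquad h(y)=\max\Bigl\{\max_j\ell_j(y),\ \frac m2\|y-x_\star\|^2\Bigr\}.
\]
By~\eqref{eq:guarded}, $h(x_\star)=0$ and $h_j\geq\frac m2(R+\|y_j-z\|^2)=\frac m2\|y_j-x_\star\|^2$. Hence the envelope of $h$ reproduces all answers and satisfies~\eqref{eq:qg}. The moves of $z$ are mutually orthogonal, so for large $\kappa$,
\[
 \|x_N-x_\star\|^2\geq R,\qquad\|x_0-x_\star\|^2\leq1+\frac{c\delta}{1-\exp(-c'\delta)}\leq2 .
\]
Thus $r_N(k,\kappa)\geq\frac12\exp(-c'N/\sqrt{\kappa-1})$ for all $N$. Now let $c'\to c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parallel}}

Every solution of~\eqref{eq:ode} has $D'\leq2\sqrt D$, and so $v^4/2\leq D\leq v^2$. This gives $v_\infty\leq\sqrt2$. With $D=\sigma^2$, the equation reads $\sigma'=\sqrt{1-v^4/(2\sigma^2)}$. On the region $0\leq v\leq1/\sqrt2$, $\sigma\geq v/\sqrt2$, the right side extends continuously to the origin and is at least $1/\sqrt2$. Peano's theorem then gives $v_\infty\geq1/\sqrt2$.

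\emph{No method is faster.} Let $0<\bar v<v_\infty$, let $D$ solve~\eqref{eq:ode} on $[0,\bar v]$, and put $c=1/\bar v$. Define
\[
 \Phi(w)=c^2\max_{0\leq v\leq\bar v}\Bigl\{\frac{D(v)}{v^2}+\frac{v^2w}2\Bigr\},
\]
where at $v=0$ the ratio $D(v)/v^2$ means its upper limit, which is at most one. This function is convex and nondecreasing. The choice $v=\bar v$ shows $\Phi(w)\geq(1+w)/2$. That choice is optimal for large $w$, since $D/v^2$ is bounded and is Lipschitz near $\bar v$.

Each $p\in\partial\Phi(w)$ is a convex combination of slopes $c^2v^2/2$ of maximizers $v$. For $Z=\{c\}$, the left side of~\eqref{eq:profile} minus its right side is concave in $p$. So it is enough to check these slopes. For $v=0$, we have $p=0$ and $\Phi(w)\leq c^2$, which is~\eqref{eq:profile}. For a maximizer $v>0$, the left derivative in $v$ is nonnegative, which rearranges to $\Phi(w)-2wp\leq c^2D'(v)/(2v)$. Hence
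\[
 cp+\frac{(\Phi(w)-2wp)_+^2}c\leq c^3\Bigl(\frac{v^2}2+\frac{D'(v)^2}{4v^2}\Bigr)=c^3\frac{D(v)}{v^2}=c\bigl(\Phi(w)-wp\bigr).
\]
Proposition~\ref{prop:lower} gives $c_k\leq1/\bar v$ for all $k$.

\emph{The limit is approached.} Now let $\bar v>v_\infty$ and again put $c=1/\bar v$. Solve $E'=2\sqrt{E_+}-2v^3$ backward from $E(\bar v)=0$ on $[0,\bar v]$. At any positive zero of $E$ one has $E'<0$, so $E>0$ on $(0,\bar v)$. The function $D=E+v^4/2$ satisfies the differential equation in~\eqref{eq:ode}. Since $\bar v>v_\infty$, it must have $D(0)=E(0)>0$.

Consequently $T_0=c^{-1}\int_0^{\bar v}E^{-1/2}\,dv$ is finite. There is a strictly decreasing $C^1$ function $v(t)$ on $[0,T_0]$ with $\dot v=-c\sqrt{E(v)}$, $v(0)=\bar v$, and $v(T_0)=0$. Put $u=cv$. Then
\[
 \frac d{dt}\bigl[e^{ct}D(v)\bigr]=ce^{ct}\Bigl(\frac{v^4}2-E(v)\Bigr)=\frac{e^{ct}}{2c^3}\bigl(u^4-2\dot u^2\bigr),
\]
and integrating gives
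\begin{equation}\label{eq:energy}
 \int_0^{T_0}e^{ct}\bigl(2\dot u^2-u^4\bigr)\,dt=\frac1c-2c^3e^{cT_0}D(0)<\frac1c .
\end{equation}

We run $k$ staggered copies of this path in reverse. Set $T=T_0/k$, $\Gamma=e^{cT}$, and
\[
 u_j(t)=\Gamma^{j/2}u(jT-t),\qquad q_j=\Gamma^{-j},\qquad b=\frac\Gamma{\Gamma-1}.
\]
We have $S_j(T)=\Gamma S_{j-1}(0)$ for $j\geq2$, while $S_k(0)=(0,0)$ and $S_1(T)=(\Gamma,\Gamma)$. So (C2) holds. Also $q_ju_j^2\leq1$, because $u\leq1$. The speed limit in (C1), multiplied by $T$, reads
\[
 T\sum_{j=1}^ke^{cjT}\bigl(2\dot u^2-u^4\bigr)(jT-t)\leq\frac{T\Gamma}{\Gamma-1}.
\]
As $k\to\infty$, the left side tends to the integral in~\eqref{eq:energy}, uniformly in $t\in[0,T]$. The right side tends to $1/c$. So for large $k$ we have a $k$-cycle, and Lemma~\ref{lem:cycle} gives $c_k\geq1/\bar v$. Letting $\bar v\to v_\infty$ from both sides proves the theorem.\qed

\section{Two Queries Beat Every Sequential Method}\label{sec:separation}

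\subsection{A Lower Bound for One Query}

\begin{lemma}\label{lem:seq-lower}
One has $c_1<0.845$.
\end{lemma}
\begin{proof}
Let $w_1=0.47$ and define
\[
 \Theta(w)=1+\frac85\Bigl(w-\frac13\Bigr)_+^2\quad\text{for }w\leq w_1,\qquad
 \Theta(w)=\Theta_1\frac{1+w}{1+w_1}\quad\text{for }w\geq w_1,
\]
where $\Theta_1=\Theta(w_1)\in(1.0298,1.0299)$. Put $c^2=(1+w_1)/(2\Theta_1)<0.7138<0.845^2$ and $\Phi=c^2\Theta$.

The function $2\Theta'$ increases from $0$ to $0.8746\ldots$ on $[0,w_1)$ and then jumps to $1/c^2=1.4012\ldots$. So $\Phi$ is convex and nondecreasing. It equals $(1+w)/2$ for $w\geq w_1$, and by convexity it lies above this line everywhere.

Write $p=c^2x/2$ and $\zeta=c\chi$. Condition~\eqref{eq:profile} with $Z=[c/3,c]$ asks, for each $x\in2\partial\Theta(w)$, for some $\chi\in[1/3,1]$ with
\begin{equation}\label{eq:theta}
 \Theta-\frac{xw}2\geq\frac{\chi x}2+\frac{(\Theta-xw)_+^2}\chi .
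\end{equation}

For $w<w_1$, take $\chi=1$. If $w\leq1/3$, both sides equal one. Otherwise put $t=w-1/3<0.137$, so that $x=32t/5$. The left side minus the right side equals
\[
 \frac85t^2\Bigl[5-\frac85\Bigl(\frac43+3t\Bigr)^2\Bigr]\geq0 .
\]

For $w=w_1$, we have $0.874<x<1.402$. Take $\chi=(\Theta_1-xw_1)\sqrt{2/x}$, which lies in $[0.44,0.94]$. With $y=xw_1/\Theta_1\in(0,1)$, inequality~\eqref{eq:theta} becomes
\[
 \frac{(1-y/2)^2}{y(1-y)^2}\geq\frac{2\Theta_1}{w_1}.
\]
The left side is minimized at $y=(5-\sqrt{17})/2$, where it exceeds $4.4$. The right side is below $4.39$.

For $w>w_1$, keep the value of $\chi$ used at $w=w_1$ and $x=1/c^2$. The left side of~\eqref{eq:theta} is constant in $w$ and the right side is nonincreasing. Proposition~\ref{prop:lower} now gives $c_1\leq c$.
\end{proof}

\subsection{Cycles with One and Two Branches}

\begin{lemma}\label{lem:one}
One has $c_1\geq2(\sqrt2-1)$.
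\end{lemma}
\begin{proof}
Fix $0<c<2(\sqrt2-1)$ and put $\theta=(2+\sqrt2)c/4$. The bound on $c$ is equivalent to $\theta c/2<(2\theta-c)/(4\theta-c)$. Choose $q$ strictly between these two numbers, so that $q<1$. For small $T$, set
\[
 u(t)=e^{\theta t},\qquad\Gamma=e^{cT},\qquad b=q\,\frac{e^{4\theta T}-\Gamma}{\Gamma-1}.
\]
As $T\to0$, we have $b+q\to4\theta q/c>2\theta^2$, which gives (C1). Splitting $\Gamma S(0)$ off $S(T)$ leaves the pair $(A,K)=(e^{2\theta T}-\Gamma,\,(\Gamma-1)b)$. Here $K/A\to q(4\theta-c)/(2\theta-c)<1$, which gives (C2). Lemma~\ref{lem:cycle} shows $c_1\geq c$.
\end{proof}

With two queries, one branch runs ahead while the other slows down and is retired. The first branch then splits in two.

\begin{lemma}\label{lem:two}
One has $c_2>0.847$.
\end{lemma}
\begin{proof}
Set
\[
 \Gamma=4,\qquad b=\frac13,\qquad q_1=\frac{4\cdot0.45^4}{1.06^4-4\cdot0.28^4}=0.13250\ldots,\qquad q_2=1 .
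\]
Let $(u_1,u_2)$ traverse the polygonal path through
\[
 (0.28,0.45),\ (0.36,0.56),\ (0.45,0.67),\ (0.55,0.78),\ (0.68,0.88),\ (0.85,0.96),\ (1.06,1)
\]
at the largest speed allowed by (C1). Along it, $q_ju_j^2\leq1$. The identity $1.06^2=4(0.28^2+0.45^2)$ and the choice of $q_1$ give $S_1(T)=4S_1(0)+4S_2(0)$. The remaining pair is $S_2(T)=(1,1)$, and $(\Gamma-1)b=1$. So (C2) holds. Appendix~\ref{app:time} shows $T<1.635$, and Lemma~\ref{lem:cycle} gives $c_2\geq(\log4)/1.635>0.847$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separation}}
The three estimates are Lemmas~\ref{lem:seq-lower}--\ref{lem:two}, and the methods supplied by Lemma~\ref{lem:cycle} are fixed-step. For all large $\kappa$, the proofs of Proposition~\ref{prop:lower} and Lemma~\ref{lem:cycle} give
\[
 r_N(1,\kappa)\geq\tfrac12e^{-0.845N/\sqrt\kappa},\qquad r_N(2,\kappa)\leq C_\kappa e^{-0.847N/\sqrt\kappa}\qquad\forall N\geq1 .
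\]
Hence the ratio grows exponentially.\qed

\section{Near-Optimality of OGM-G Among Sequential Methods}\label{sec:gradient}

We now drop the growth assumption and apply Lemma~\ref{lem:resist} with a profile that dominates a cone. This keeps every reported gradient large.

\subsection{A Conic Barrier}

\begin{lemma}\label{lem:conic}
For every $\nu>1$ and all sufficiently small $\eta>0$, there is a $(2\nu,4\nu)$-barrier with $\Phi(0)=9/29+\eta$ and $\Phi(w)>\sqrt w$ for all $w\geq0$.
\end{lemma}
\begin{proof}
Define a $C^1$ function $\psi$ and a continuous function $\chi$ on $[0,3/2]$ by
\[
 \bigl(\psi(x),\chi(x)\bigr)=
 \begin{cases}
 (4x^2,\ 1/2),&0\leq x\leq1/2,\\
 (4x-1,\ x),&1/2\leq x\leq1,\\
 \bigl(\tfrac13+4x^2-\tfrac43x^3,\ 1\bigr),&1\leq x\leq3/2 .
 \end{cases}
\]
Substitution on each interval shows
\begin{equation}\label{eq:psi}
 \frac{\psi'}4\leq2x,\qquad\frac{\chi\psi'}4+\frac{x^2}\chi\leq2x .
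\end{equation}
Put $\omega=1/\psi(3/2)=6/29$, $p(x)=\sqrt{1-\omega\psi(x)}$, and $\rho(x)=2p(x)/\psi'(x)$.

We claim that $\rho$ decreases strictly from $\infty$ to $0$ on $(0,3/2]$. On $(0,1]$, this holds because $p$ is strictly decreasing and $\psi'$ is nondecreasing. On $[1,3/2]$, it amounts to $\psi'^2>-2\psi''\,(\psi(3/2)-\psi)$. There $3\leq\psi'\leq4$, so the left side is at least $9$, while the right side is at most $64(x-1)(3/2-x)\leq4$.

Define $\varphi_0(t)=\max_{0\leq x\leq3/2}\{\omega x+p(x)t\}$ for $t\geq0$. Since $p'=-\omega/\rho$, the unique maximizer is the point with $\rho(x)=t$, and there $\varphi_0'(t)=p(x)$. So $\varphi_0$ is $C^1$ and strictly convex. It satisfies $\varphi_0(0)=9/29$, and the choice $x=0$ shows $\varphi_0(t)\geq t$.

Let $\Phi(w)=\varphi_0(\sqrt w)+\eta$, and parameterize $w=\rho(x)^2\in[0,\infty]$ by $x\in[0,3/2]$. Then
\[
 \Phi'=\psi'(x)/4,\qquad G=\omega x+\eta,\qquad\Lambda=2\nu G,
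\]
all of which are continuous in $x$. Take $\zeta=\omega\chi(x)$, so that $\bar\zeta=\omega$. By~\eqref{eq:psi} and $\chi\geq1/2$, the maximum in~\eqref{eq:barrier} is at most
\[
 2\omega x+4x\eta+2\eta^2/\omega .
\]
This is less than $2\nu(\omega x+\eta)$ whenever $\eta<\omega\min\{1,(\nu-1)/2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gradient}}
Take the barrier of Lemma~\ref{lem:conic}, with its constant $\delta_0$, and let $x_0=z=0$. Use $H=\tau^2$ and $R=\tau^4$, so that $\delta=1/\tau$. One application of Lemma~\ref{lem:resist} preserves this form and replaces $\tau$ by $\tau e^{-\nu/\tau}\geq\tau-\nu$. Starting from $\tau_0=\nu N+1/\delta_0$, we can therefore answer the $N$ queries and one further query at the output $x_N$. Each answer uses at most two new dimensions.

Let $f$ be the envelope of $\max\{0,\max_j\ell_j\}$. Since every $h_j$ is positive, $f$ reproduces all answers. It attains its minimum $f_\star=0$ at the final center $z$. By the last assertion of Lemma~\ref{lem:resist},
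\[
 f(x_0)-f_\star\leq(9/29+\eta)\,\tau_0^2 .
\]
At the output,~\eqref{eq:guarded} and $\Phi(w)>\sqrt w$ give
\[
 \ip{g_N}{y_N-z}\geq h_N>\|y_N-z\|,
\]
so $\|g_N\|>1$. The bound on the initial gap does not depend on the method, so the construction can be rescaled in advance to make it equal to $\Delta$. This gives
\[
 \|\nabla f(x_N)\|^2\geq\frac\Delta{(9/29+\eta)(\nu N+1/\delta_0)^2}.
\]
Since $\nu-1$ and $\eta$ can be taken arbitrarily small, the theorem follows.\qed

\section{Conclusion}
Under quadratic growth, the optimal linear rate depends on how many gradients are evaluated per round, even in unrestricted dimension. As this number grows, an algebraic certificate for fixed-step methods meets an information-theoretic lower bound, and both are read off the single equation~\eqref{eq:ode}. With one query per round, the oracle can fit each new direction to the query, and the optimal rate is strictly slower. An exact sequential theory therefore needs adversaries that do more than rotate a fixed zero-chain function.

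The value of $c_1$ is open, as is whether randomized sequential methods can reach the parallel rate. For the gradient norm, the sequential constant lies in $[29/9,4]$. Our barrier keeps the same shape in every round, so profiles that change with time are a natural way to narrow this interval and to treat the criterion of the Lemniscate method.

\appendix
\section{Deferred Smoothing Step for Proposition~\ref{prop:lower}}\label{app:smoothing}

Extend $\Phi$ affinely to $w<0$ with slope $\Phi'(0+)$. All slopes of $\Phi$ lie in $[0,1/2]$, so the extension is convex and still at least $(1+w)/2$. Let $\Phi_\eta$ be its average over $[w-\eta,w+\eta]$, and put
\[
 \tilde\Phi=(1-\eta)\Phi_\eta+\eta\,\frac{1+w}2 .
\]
This function is $C^1$ and convex, is at least $(1+w)/2$, and has $\eta/2\leq\tilde\Phi'\leq1/2$. In particular, $\tilde\Phi(\rho^2)$ is strictly convex. Form $G$ and $\Lambda$ from $\tilde\Phi$ with $\beta=\gamma=c'$. Let $\zeta(w)$ be the point of $Z$ nearest to $G_+/\sqrt{\tilde\Phi'}$. It is continuous in $w$ and minimizes $\zeta\tilde\Phi'+G_+^2/\zeta$ over $Z$.

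Since $\tilde\Phi-w\tilde\Phi'\geq1/2$, we have $\Lambda\geq c'/2>\bar\zeta\tilde\Phi'$ everywhere. Outside a compact interval independent of $\eta<1$, the function $\tilde\Phi$ is affine with slope $1/2$ and $G_+=0$. So the required limits at infinity exist, and~\eqref{eq:barrier} holds there.

On the compact interval, the mean value theorem shows that $\Phi_\eta'(w)$ is a subgradient of $\Phi$ at a point within distance $\eta$ of $w$. Hence $(w,\tilde\Phi(w),\tilde\Phi'(w))$ is within $O(\eta)$ of a triple $(w',\Phi(w'),p)$ satisfying~\eqref{eq:profile}. Both sides of~\eqref{eq:profile} are continuous in this triple, and replacing $c$ by $c'$ on the left adds a margin of at least $(c'-c)/2$. Thus~\eqref{eq:barrier} holds for small $\eta$.

\section{Length of the Two-Branch Cycle}\label{app:time}

Let $F(u_1,u_2)=\frac13+q_1u_1^4+u_2^4$. A segment with midpoint $u$ and displacement $\Delta u$ is traversed in time
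\[
 \sqrt2\,\|\Delta u\|\int_{-1/2}^{1/2}F(u+t\Delta u)^{-1/2}\,dt .
\]
By convexity, $F(u+t\Delta u)\geq F(u)(1+\vartheta t)$ with $\vartheta=\ip{\nabla F(u)}{\Delta u}/F(u)\geq0$. So this time is at most
\[
 \frac{\sqrt2\,\|\Delta u\|}{\sqrt{F(u)}}\cdot\frac2{\sqrt{1+\vartheta/2}+\sqrt{1-\vartheta/2}} .
\]
The six segments of Lemma~\ref{lem:two} have the following data.
\[
\begin{array}{l|cccccc}
 \text{segment}&1&2&3&4&5&6\\\hline
 \|\Delta u\|^2=&0.0185&0.0202&0.0221&0.0269&0.0353&0.0457\\
 F(u)\geq&0.3997&0.4799&0.6178&0.8268&1.0951&1.3659\\
 \vartheta\leq&0.15&0.23&0.29&0.30&0.27&0.19\\
 \|\Delta u\|/\sqrt{F(u)}\leq&0.2152&0.2052&0.1892&0.1804&0.1796&0.1830
\end{array}
\]
For $\vartheta\leq0.3$ the second factor above is less than $1.003$, and the last row sums to $1.1526$. Therefore $T\leq\sqrt2\cdot1.003\cdot1.1526<1.635$.

\end{document}
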